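# Final rankings and sorting networks in unbalanced allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each ball goes to the fullest of several randomly chosen bins, the order of the $n$ bins eventually stops changing. This paper computes the distribution of that final order from the current loads. If the number of choices is Poisson and ties are broken by a fixed priority, the answer is exact for every $n$ and every starting state: it is a Mallows permutation passed through a network of unreliable comparators. For a fixed number $d\ge2$ of choices with random tie-breaking, the same network is asymptotically correct in total variation after $m\gg n\log^4n$ balls, for any bounded number of consecutive places outside the bottom $\varepsilon n$. In particular, the eventual winner is then approximately distributed as the fullest bin after independent geometric handicaps are subtracted from the loads. We show that the winner cannot be identified when $m\ll n^3$ and can be when $m\gg n^3$. For $n\log^6n\le m\ll n^3$ we find the asymptotically optimal success probability of a shortlist.

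## 1 Introduction

An allocation algorithm distributes $m$ balls among $n$ bins, one ball per step. Azar et al. (1999) showed that sending each ball to the emptiest of $d$ random bins keeps the loads nearly equal. Redlich (2014) reversed the rule, sending each ball to the fullest of its $d$ options. For this algorithm, now called UNFAIR, Redlich (2026) showed that the sorted loads follow a power law in the rank once $m>n^{4d+13}$.

That proof rests on the fact that the order of the bins eventually freezes. The power law says what each place in the final order is worth, but it does not say which bin gets which place. Here we ask: given the loads now, what is the distribution of the final ranking?

The available tool has been a gambler's ruin bound for two bins at a time. A lead of $\delta n/(d-1)$ balls is lost with probability at most $e^{-\delta}$ (Redlich, 2014, Theorem 10). For general ranking-based rich-get-richer processes, Analytis et al. (2023) prove convergence and characterize which limits are possible.

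Our main results solve the gambler's ruin problem for many bins at once. With a Poisson number of options and priority tie-breaking, the whole final ranking is exactly the output of an explicit random sorting network (Theorem 1). For UNFAIR with fixed $d$ and $m\gg n\log^4 n$, the network asymptotically describes any bounded block of places away from the bottom (Theorem 2). For first place the rule is simple: subtract from each load an independent geometric variable of mean about $n/(d-1)$, and take the largest result. We use this to determine how early the winner can be found (Theorem 3). We also obtain the exact final order of Brownian particles with one-dimensional Coulomb repulsion (Corollary 2).

Several related models have been studied. The *sorted* loads of the Poisson version are the reflecting Poisson walks of Van Peski (2022, 2023), which are tied to Hall–Littlewood polynomials. The positions of the Brownian particles were analyzed by Le Doussal (2022) and Flack et al. (2023). Our question concerns the labels, which sorting discards. The closest result in spirit is that of Lam (2015), who found the probability that a different walk, the reduced random walk on alcoves, ends in each Weyl chamber. Our comparators are a form of the stochastic Hecke algebra generators (see Bufetov, 2020), and products of such generators along alcove paths are classical (Ram, 2006). To our knowledge, their identification with the final ranking is new. The proofs use no algebraic machinery.

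## 2 Definitions

A *ranking* assigns the bins $1,\dots,n$ to the places $1,\dots,n$. We count from the top, so place 1 is the fullest; this reverses the convention of Redlich (2026). We say "rank" for a bin's position in the current order and "place" for its position in other rankings. Write $\sigma^{ij}$ for the ranking $\sigma$ with bins $i$ and $j$ exchanged, $x_{(1)}\ge\dots\ge x_{(n)}$ for the sorted coordinates of $x\in\mathbb R^n$, and $e_j$ for the $j$th unit vector.

**Definition 1.** The process UNFAIR starts with $n$ empty bins and runs forever. Each ball samples $d\ge2$ bins uniformly with replacement and enters the fullest of them, with ties broken uniformly at random. Let $b_j(m)$ be the load of bin $j$ after $m$ balls and $\mathcal F_m$ the history up to that time.

If tied bins are ordered at random, the ball enters the bin of rank $r$ with probability
$$p_r=\Big(1-\frac{r-1}{n}\Big)^d-\Big(1-\frac rn\Big)^d .$$
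So bin $j$ receives ball $s+1$ with probability $\bar p_j(s)$, the average of $p_r$ over the ranks $r$ with $b_{(r)}(s)=b_j(s)$.

To break ties by a fixed priority, we give the loads distinct fractional parts. A *wall* is a hyperplane $\{x_j-x_i=\ell\}$ with $i\neq j$ and $\ell\in\mathbb Z$. A vector is *generic* if it lies on no wall, and a *cell* is a connected component of the set of generic vectors. To the loads of UNFAIR we associate the generic vector
$$X_j(m)=b_j(m)-\frac{j}{n+1}.$$

**Definition 2.** Let $x$ be generic and $0<q<1$. The process $\mathrm{POISSON}(x,q)$ starts at $x$. At each step it adds 1 to the coordinate of rank $r$ with probability proportional to $q^r$.

This is the fullest-option rule with a Poisson number of options, of mean $n\log(1/q)$, where steps with no option are skipped. Indeed, the best option then has rank $r$ with probability $q^{r-1}(1-q)$.

In both processes the order of the bins is almost surely eventually constant (see Lemma 1). We call the limit the *final ranking*, and its first bin the *winner*.

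The *comparator* $R_{ji}$ is a random operation on rankings that favors $j$ over $i$. If $i$ is ahead of $j$, it exchanges their places with probability $1-q$. Otherwise it does nothing. The two bins need not be adjacent.

**Definition 3.** For generic $x$, the random ranking $\mathrm{SORT}(x,q)$ is generated as follows.

1. Draw $\sigma$ with probability proportional to $q^{\mathrm{inv}(\sigma)}$, where $\mathrm{inv}(\sigma)$ counts the pairs of bins that $\sigma$ and $x$ order differently. This is the distribution of Mallows (1957).
2. For every pair with $x_j>x_i$ and every integer $\ell$ with $1\le\ell<x_j-x_i$, schedule a comparator $R_{ji}$ at time $\ell/(x_j-x_i)$.
3. Apply the comparators to $\sigma$ in order of time, using independent randomness.

If two times coincide, first perturb $x$ within its cell. By Theorem 1, the resulting law does not depend on the perturbation.

## 3 Results

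The first theorem is exact.

**Theorem 1.** *For every $n\ge2$, $0<q<1$ and generic $x$, the final ranking of $\mathrm{POISSON}(x,q)$ has the law of $\mathrm{SORT}(x,q)$. Its winner has the law of*
$$\arg\max_j\,(x_j-G_j),$$
*where $G_1,\dots,G_n$ are independent with $\Pr(G_j\ge g)=q^g$ for $g=0,1,2,\dots$*

For example, if $n=2$ and $g<x_1-x_2<g+1$ for an integer $g\ge0$, then bin 2 wins with probability $q^{g+1}/(1+q)$.

The second theorem shows that the network also describes UNFAIR, provided $q$ is tuned to the places of interest.

**Theorem 2.** *Fix $d\ge2$ and $0<\varepsilon<1$. There is a constant $C$ such that the following holds for all sufficiently large $n$. Let $a,k\ge1$ be integers with $a+k\le(1-\varepsilon)n$, and put*
$$q=1-\frac{d-1}{n-a+1}.$$
*Consider two laws for the ordered list of bins in places $a,\dots,a+k-1$: the law under the final ranking of UNFAIR conditioned on $\mathcal F_m$, and the law under $\mathrm{SORT}(X(m),q)$. For every $m\geq1$, their expected total variation distance is at most*
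$$C\,k^3\,(n/m)^{1/4}\log n .$$

Taking $a=k=1$ and applying Theorem 1 gives the following.

**Corollary 1.** *Fix $d\ge2$, let $n$ be large, and put $q=1-(d-1)/n$. The law of the winner of UNFAIR given $\mathcal F_m$ is within expected total variation distance $O((n/m)^{1/4}\log n)$ of the law of $\arg\max_j(X_j(m)-G_j)$, with $X(m)$ held fixed.*

Next we determine how early the winner can be found. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and define
$$\Psi(z)=1-\Phi(z)+z\varphi(z)+\frac{\varphi(z)^2}{\Phi(z)} .$$

**Theorem 3.** *Consider UNFAIR with $d\ge2$ fixed and $n\to\infty$.*

*(i) Suppose $n\log^6n\le m=o(n^3)$, and fix $z\in\mathbb R$. The probability that the winner has load at least $dm/n+z\sqrt{dm/n}$ at time $m$ tends to $\Psi(z)$. Moreover, if*
$$\Lambda\sim\frac{\varphi(z)}{\Phi(z)}\cdot\frac{n^{3/2}}{(d-1)\sqrt{dm}},$$
*then the $\Lambda$ fullest bins at time $m$ include the winner with probability $\Psi(z)+o(1)$. No list of $\Lambda$ bins chosen at time $m$ does asymptotically better.*

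*(ii) If $m=o(n^3)$, every guess of the winner made at time $m$ is correct with probability $o(1)$. For every $m$, with probability $1-O(n^3/m)$, the fullest bin at time $m$ is unique and stays strictly ahead forever.*

In the Brownian limit the network takes a particularly simple form.

**Corollary 2.** *Fix $n$, $\gamma>0$ and $y\in\mathbb R^n$. With $B_1,\dots,B_n$ independent standard Brownian motions, let*
$$d\xi_j=\frac\gamma2\sum_{i\ne j}\operatorname{sgn}(\xi_j-\xi_i)\,dt+dB_j,\qquad \xi(0)=y .$$
*The final order of the particles has the following law. Start from a uniformly random ranking. Then, for one unit of time, let each pair $i,j$ that is ordered oppositely to $y$ exchange places at rate $\gamma|y_i-y_j|$.*

### 3.1 Proof sketch

Let $\nu_x$ denote the law of the final ranking of $\mathrm{POISSON}(x,q)$. It is constant on each cell. Reflecting a trajectory after the last tie between two bins shows that moving $x$ across one wall applies one comparator to $\nu_x$. Following the ray from the origin to $x$ then gives Theorem 1.

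For Theorem 2, observe that $\nu_x$ is a martingale along POISSON. We show that its restriction to the places of interest is nearly a martingale along UNFAIR. At time $s$, ignoring logarithms, only about $n^{3/2}s^{-1/2}$ bins compete for a given place. Over so few ranks, $p_r$ is close to a geometric sequence. The remaining drift comes from the curvature of $p_r$ and from the different tie-breaking rule, and both errors are summable over time.

For Theorem 3, we show that the distribution function of $\max_j(b_j-G_j)$ nearly solves a discrete heat equation. It is therefore close to a Gaussian distribution function.

### 3.2 Comparator Lemmas

We begin with a rough bound on the sorted loads. It uses an exponential potential, a standard tool in this area (see Peres et al., 2015).

**Lemma 1.** *Let $p_1\ge\dots\ge p_n$ be any probability vector. Suppose a process $x(s)$ starts with all $|x_j(0)|\le h$, and at each step adds 1 to its $r$th largest coordinate with probability $p_r$. Then for $0<u\le2p_1s$,*
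$$\Pr\Big(\max_r|x_{(r)}(s)-p_rs|>u+h\Big)\le2n\,e^{-u^2/(4p_1s)} .$$

*Proof.* For $|\theta|\le1$ let $Q_s=\sum_re^{\theta(x_{(r)}(s)-p_rs)}$. By the rearrangement inequality, re-sorting the coordinates after a step can only decrease this sum, for either sign of $\theta$. Before re-sorting, the $r$th term is multiplied in expectation by
$$(1+p_r(e^\theta-1))e^{-\theta p_r}\le e^{p_1\theta^2}.$$
So $\mathbb EQ_s\le ne^{|\theta|h+p_1\theta^2s}$. Apply Markov's inequality with $\theta=\pm u/(2p_1s)$. ∎

In both of our processes the probabilities strictly decrease with the rank. Taking $u=s^{2/3}$ and using the Borel–Cantelli lemma, we see that all gaps between loads tend to infinity almost surely. Hence the final ranking exists.

The next lemma is the key step.

**Lemma 2.** *Let $x,x'$ be generic and separated by exactly one wall, with $x_j-x_i<\ell<x'_j-x'_i$ for an integer $\ell\ge0$. Then*

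*(a) $\nu_{x'}=\nu_xR_{ji}$;*

*(b) $q\,\nu_x\le\nu_{x'}\le q^{-1}\nu_x$;*

*(c) if $\ell=0$, then $\nu_x(\sigma^{ij})=q\,\nu_x(\sigma)$ whenever $\sigma$ has $i$ ahead of $j$.*

*Proof.* For $z\in\mathbb Z^n$, the order of the coordinates of $x+z$ depends only on $z$ and the cell of $x$. Hence $\nu_x$ depends only on that cell. Let $w$ be the point where the segment from $x$ to $x'$ meets the wall. In a process started at $w$, only bins $i$ and $j$ can ever be tied. If their ties are broken in favor of $i$, the final ranking has law $\nu_x$. If they are broken in favor of $j$, it has law $\nu_{x'}$.

First let $\ell=0$, and break ties in favor of $i$. Almost surely there is a last time at which $i$ and $j$ are tied. The next ball enters one of them, and that bin stays ahead of the other forever.

Fix a trajectory up to a tied state $y$. The two bins have consecutive ranks in $y$, so the next ball is exactly $q$ times as likely to enter $j$ as to enter $i$. Now exchange the labels $i$ and $j$. This maps the tie-free continuations from $y+e_i$ that end in $\sigma$ onto the tie-free continuations from $y+e_j$ that end in $\sigma^{ij}$. It preserves probability, because the tie-breaking rule is never used on these continuations. Summing over the trajectory up to the last tie proves (c).

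By symmetry, $\nu_{x'}(\sigma)=\nu_x(\sigma^{ij})$ for all $\sigma$. So when $\sigma$ has $i$ ahead of $j$,
$$\nu_{x'}(\sigma)=q\,\nu_x(\sigma),\qquad \nu_{x'}(\sigma^{ij})=\nu_x(\sigma)=\nu_x(\sigma^{ij})+(1-q)\nu_x(\sigma).$$
This proves (a) and (b) for $\ell=0$.

For $\ell>0$, run the two processes from $w$ together until $i$ and $j$ first tie. If they never tie, the two final rankings are equal and have $j$ ahead of $i$, so $R_{ji}$ leaves them unchanged. If they do tie, apply the case $\ell=0$ at that time. Both (a) and (b) are preserved by averaging over these outcomes. ∎

Property (c) is an instance of the $q$-exchangeability of Gnedin and Olshanski (2010).

The following lemma says that a bin is unlikely to pass many distant rivals.

**Lemma 3.** *Let $x$ be generic, let $u<v$, and suppose $D=x_{(u)}-x_{(v)}\ge2$. Under $\nu_x$:*

*(a) if $r\le u$, a given bin of rank at least $v$ finishes in a place $\le r$ with probability at most $q^{(u-r+1)(D-2)}$;*

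*(b) if $r\ge v$, a given bin of rank at most $u$ finishes in a place $\ge r$ with probability at most $q^{(r-v+1)(D-2)}$.*

*Proof.* Let $U$ be the set of bins of rank at most $u$, and $V$ the set of bins of rank at least $v$. Form a generic $x^\circ$ by shrinking the gaps between ranks $u$ and $v$ to a total less than 1, keeping the order and all other gaps.

A segment in general position from the cell of $x^\circ$ to the cell of $x$ crosses the separating walls one at a time. By Lemma 2(a), $\nu_x$ is obtained from $\nu_{x^\circ}$ by a sequence of comparators, each favoring the bin that is ahead in $x$. None of them acts within $U$ or within $V$. So bins of $U$ only move toward first place, and bins of $V$ only move away from it. Each pair in $U\times V$ is compared at least $D-2$ times.

For (a), fix $i\in V$. Call a comparator $R_{ji}$ a *threat* if, when it is applied, $i$ is in the first $r$ places and $j$ is not. Given the past, each threat permanently removes $i$ from those places with probability $1-q$. Suppose $i$ ends in the first $r$ places. Then it was there throughout. Also, at least $u-r+1$ bins of $U$ end outside those places, and they were outside throughout. So $i$ survived at least $(u-r+1)(D-2)$ threats, which proves (a).

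For (b), suppose $j\in U$ ends in a place $\ge r$. Then at least $r-v+1$ bins of $V$ end in places $<r$, and they were in such places throughout. The same argument applies. ∎

Fix the places $a,\dots,a'$, where $a'=a+k-1$, and call them the *window*. For a signed measure on rankings, let $\|\cdot\|$ be half the $\ell^1$ norm of its marginal on the list of bins in the window. Given $x$, let $E_{ij}$ be the set of rankings in which $i$ and $j$ are ordered oppositely to $x$ and at least one of them is in the window.

**Lemma 4.** *For every generic $x$ and every bin $j$,*
$$\|\nu_{x+e_j}-\nu_x\|\le(1-q)\,q^{-n}\sum_{i\ne j}\nu_x(E_{ij}).$$

*Proof.* The segment from $x$ to $x+e_j$ crosses exactly one wall for each $i\ne j$, and it crosses them at distinct points. By Lemma 2(b), every law along the segment is at most $q^{-n}\nu_x$.

Consider the crossing that involves $i$. If $x_j>x_i$, the later law is obtained from the earlier one by $R_{ji}$. If $x_j<x_i$, the earlier law is obtained from the later one by $R_{ij}$. In both cases the comparator favors the bin that is ahead in $x$. It can change the window only on $E_{ij}$, and then only with probability $1-q$. Summing over the crossings proves the bound. ∎

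### 3.3 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* First suppose all $|x_i-x_j|<1$. Let $i$ be immediately ahead of $j$ in $x$. Exchanging $x_i$ and $x_j$ crosses only the wall $x_i=x_j$, so Lemma 2(c) applies to this pair. If $\sigma$ has $i$ ahead of $j$, then $\mathrm{inv}(\sigma^{ij})=\mathrm{inv}(\sigma)+1$. Exchanges of such pairs connect all rankings, so $\nu_x(\sigma)$ is proportional to $q^{\mathrm{inv}(\sigma)}$.

For general $x$, follow the ray $tx$ for $0<t\le1$. For small $t$, the law $\nu_{tx}$ is the Mallows law just found. The ray crosses the wall $\{x_j-x_i=\ell\}$ at time $\ell/(x_j-x_i)$, and by Lemma 2(a) this crossing applies $R_{ji}$. So $\nu_x$ is the law of $\mathrm{SORT}(x,q)$.

Now let $h_x$ be the law of $\arg\max_j(x_j-G_j)$. It is constant on cells. Take $x,x'$ as in Lemma 2. Bin $i$ beats bin $j$ exactly when $G_j\ge\ell+G_i$ in the case of $x$, and exactly when $G_j\ge\ell+G_i+1$ in the case of $x'$. All other comparisons are the same for $x$ and $x'$. Conditioning on every variable except $G_j$ gives $h_{x'}(i)=q\,h_x(i)$, and the lost mass goes to $j$. This is precisely the effect of $R_{ji}$ on the law of first place.

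When $\ell=0$, symmetry also gives $h_x(j)=h_{x'}(i)=q\,h_x(i)$. Hence, when all $|x_i-x_j|<1$, the law $h_x$ gives the bin of rank $r$ mass proportional to $q^r$. By Lemma 2(c), so does the law of the winner. The two laws agree at the start of the ray and change in the same way at each wall, so they agree at $x$. ∎

*Proof of Corollary 2.* Let $\eta\to0$ and $q=e^{-\gamma\eta}$, and choose generic $x^\eta$ with $\eta x^\eta\to y$. Run $\mathrm{POISSON}(x^\eta,q)$ in continuous time, with rate $\eta^{-2}q^r$ at rank $r$. Call this process $x^\eta(t)$, and consider
$$\eta x_j^\eta(t)-t/\eta+\gamma(n+1)t/2 .$$
The martingale parts converge to independent standard Brownian motions. The drift at rank $r$ converges to $\gamma((n+1)/2-r)$, which is the drift of the particle of rank $r$ in $\xi$.

These processes are therefore tight, and every limit is a Brownian motion plus a Lipschitz process. By the occupation time formula, a limit spends zero time at ties. So it solves the equation for $\xi$, whose solution is unique in law by Girsanov's theorem.

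By Tanaka's formula, each $|\xi_i-\xi_j|$ has drift at least $\gamma$, so it tends to infinity. Given $g$, choose $T$ so that, with probability at least $1-1/g$, all gaps of $\xi$ exceed $g$ from time $T$ on. From a state whose rescaled gaps exceed $g$, Lemma 3(a) shows that the discrete process ends in its current order with probability at least $1-n^2e^{-\gamma(g-2\eta)}$. Letting $\eta\to0$ and then $g\to\infty$, we see that $\nu_{x^\eta}$ converges to the law of the final order of $\xi$.

In $\mathrm{SORT}(x^\eta,q)$, the Mallows law tends to the uniform law. The pair $i,j$ has $(|y_i-y_j|+o(1))/\eta$ equally spaced comparators. Each is independently active with probability $1-q\sim\gamma\eta$. The active times converge to independent Poisson processes on $[0,1]$ of rates $\gamma|y_i-y_j|$, as required. ∎

### 3.4 Spacing and Tie Lemmas

We now turn to UNFAIR, with $a$, $k$ and $q$ as in Theorem 2. Throughout, $n$ is large, and $c,C$ are positive constants that depend only on $d$ and $\varepsilon$ and may change from line to line.

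The number $p_r$ is the integral of $d\,t^{d-1}$ over $[1-r/n,\,1-(r-1)/n]$. So for some $c_0=c_0(d,\varepsilon)>0$,
$$
\begin{aligned}
&p_r\le d/n,\quad 0<p_r-p_{r+1}\le C/n^2 &&\text{for all } r,\\
&p_r\ge c/n,\quad p_r-p_{r+1}\ge c_0/n^2 &&\text{for } r\le(1-\varepsilon/2)n.
\end{aligned}\tag{1}
$$
Also $1/n\le1-q\le C/n$, so $q^{-n}\le C$. The sequences $p_r$ and $p_aq^{r-a}$ agree at $r=a$ and differ by $O(n^{-3})$ at $r=a+1$. Both have second differences $O(n^{-3})$. Therefore
$$|p_r-p_aq^{r-a}|\le C(r-a)^2/n^3\qquad(1\le r\le n).\tag{2}$$

Put $\Delta_s=10\sqrt{d(s/n)\log s}$, and let $\mathcal A_s$ be the event that $|b_{(r)}(s)-p_rs|\le\Delta_s$ for all $r$. Lemma 1 gives
$$\Pr(\mathcal A_s^c)\le s^{-20}\qquad(s\ge n\log^4n).\tag{3}$$

For a sufficiently large constant $\kappa=\kappa(d,\varepsilon)$, define
$$m^*=\lceil\kappa n^3\log n\rceil,\qquad K(M)=\Big\lceil\kappa\sqrt{n^3\log n/M}\,\Big\rceil .$$
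In the next two lemmas, $n\log^4n\le M\le m^*$ and $K=K(M)$. In this range $K=o(n)$ and $K^2\le Cn^3\log n/M$.

**Lemma 5.** *Let $M\le s\le2M$. Then $\Delta_s/s\le c_0K/(8n^2)$. On $\mathcal A_s$, whenever $r+K\le(1-\varepsilon/2)n$,*
$$q^{K\left(X_{(r)}(s)-X_{(r+K)}(s)-2\right)}\le n^{-20}.$$

*Proof.* Since $\log s\le4\log n$, we have $\Delta_s/s\le20\sqrt d\,K/(\kappa n^2)$. This gives the first claim. On $\mathcal A_s$, the expression in parentheses is at least
$$c_0Ks/n^2-2\Delta_s-3\ \ge\ c_0Ks/(2n^2),$$
because $Ks/n^2\to\infty$. As $q\le e^{-1/n}$, the left side of the second claim is at most $n^{-c_0\kappa^2/2}$. ∎

Let $L=k+K$, and let $I$ be the set of ranks $r$ with $a-2K<r<a'+2K$. Then $|I|\le4L$. Let $\tau(s)$ be the largest number of *other* bins that share their load at time $s$ with one bin of rank in $I$.

**Lemma 6.** *If $k\le n^{1/6}$, then*
$$\sum_{s=M}^{2M-1}\mathbb E\,\tau(s)\le CLM(n/M)^{1/4}.$$

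*Proof.* We first show that few bins come near the window. Let $\chi_j(s)$ indicate that bin $j$ receives ball $s+1$. Then
$$\frac{b_j(s+1)}{s+1}-\frac{b_j(s)}s=\frac{\chi_j(s)-\bar p_j(s)}{s+1}+\frac{\bar p_j(s)-b_j(s)/s}{s+1}.$$
On $\mathcal A_s$ we have $|\bar p_j(s)-b_j(s)/s|\le\Delta_s/s\le CK/n^2$.

For $M\le s<2M$, the first terms on the right are martingale differences bounded by $1/M$, with total conditional variance at most $d/(nM)$. By Freedman's inequality (Freedman, 1975), with probability at least $1-n^{-20}$ all their partial sums have absolute value at most $C\sqrt{\log n/(nM)}\le CK/n^2$.

So, outside an event of probability $O(n^{-19})$, all the events $\mathcal A_s$ with $M\le s<2M$ hold, and
$$|b_j(s)/s-b_j(M)/M|\le CK/n^2$$
for every $j$ and every such $s$. Assume this is the case. A bin $j$ with $b_j(s)=b_{(r)}(s)$ for some $r\in I$ satisfies $|b_j(s)/s-p_a|\le CL/n^2$. Since $L=o(n)$, it has $\bar p_j(s)\ge c/n$. It also belongs to the $\mathcal F_M$-measurable set
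$$J=\{j:\ |b_j(M)/M-p_a|\le CL/n^2\}.$$
By (1), $|J|\le CL$ on $\mathcal A_M$.

Let $T_{ij}$ count the times $s\in[M,2M)$ at which $b_i(s)=b_j(s)$ and $\bar p_j(s)\ge c/n$. A group of $\tau+1$ tied bins contains at least $\tau^2$ ordered pairs. So, outside the exceptional event,
$$\sum_{s=M}^{2M-1}\tau(s)^2\le\sum_{i,j\in J,\ i\ne j}T_{ij}.$$

To bound $T_{ij}$, let $f(t)=1-e^{-t\sqrt{n/M}}$ and consider the one-step drift of $f(|b_i-b_j|)$. Suppose the loads differ. The gap is at least as likely to grow as to shrink, it shrinks with probability at most $d/n$, and $|f''|\le n/M$. So the drift is at least $-d/M$. When the loads are equal the drift is nonnegative, and at the times counted by $T_{ij}$ it is at least $c/\sqrt{Mn}$. Since $0\le f\le1$, summing over $s$ gives
$$\mathbb E(T_{ij}\mid\mathcal F_M)\le C\sqrt{Mn}.$$

The exceptional event contributes only $O(Mn^2\cdot n^{-19})$. Hence $\sum_s\mathbb E\,\tau(s)^2\le CL^2\sqrt{Mn}$, and the Cauchy–Schwarz inequality finishes the proof. ∎

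### 3.5 Proof of Theorem 2

*Proof.* Let $\mu_s$ be the law of the final ranking of UNFAIR given $\mathcal F_s$, and put $\delta=k^3(n/m)^{1/4}\log n$. By Theorem 1, we must show that $\mathbb E\|\mu_m-\nu_{X(m)}\|\le C\delta$.

**Late times.** Let $s\ge m^*$, so that $s/\log s\ge\kappa n^3/4$. On $\mathcal A_s$, for every $r\le a'$,
$$b_{(r)}(s)-b_{(r+1)}(s)\ge c_0s/n^2-2\Delta_s\ge c_0s/(2n^2)+3 .$$
If $\mathcal A_{s'}$ holds for all $s'\ge s$, these gaps never close, and the bins in the window never change. By (3), this has probability $1-O(s^{-19})$.

On $\mathcal A_s$ we may also apply Lemma 3(a) with $u=r$ and $v=r+1$, for each $r\le a'$. It shows that $\nu_{X(s)}$ leaves the first $a'$ places as they are, except with probability at most $n^2q^{c_0s/(2n^2)}\le1/s$. Thus
$$\mathbb E\|\mu_s-\nu_{X(s)}\|\le C/s\qquad(s\ge m^*).\tag{4}$$
This proves the theorem for $m\ge m^*$.

**Reduction to a drift estimate.** Now let $m<m^*$, so that $\delta\ge n^{-1/2}$. We may assume $\delta\le1$, which gives $m\ge n\log^4n$ and $k\le n^{1/6}$. Define
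$$\Gamma_s=\mathbb E\big(\nu_{X(s+1)}-\nu_{X(s)}\mid\mathcal F_s\big).$$
Since $\mu_s$ is a martingale, (4) gives
$$\mathbb E\|\mu_m-\nu_{X(m)}\|\le\frac C{m^*}+\sum_{s=m}^{m^*-1}\mathbb E\|\Gamma_s\|.\tag{5}$$

Write $x=X(s)$, and let $r(j)$ be the rank of bin $j$ in $x$. The Markov property of POISSON gives $\sum_jq^{r(j)}(\nu_{x+e_j}-\nu_x)=0$. Therefore
$$\Gamma_s=\sum_j\big(\bar p_j(s)-p_aq^{r(j)-a}\big)\big(\nu_{x+e_j}-\nu_x\big).\tag{6}$$

**The drift in one step.** Let $m\le M\le m^*$ and $M\le s<2M$, and assume $\mathcal A_s$. Take $K$, $L$, $I$ and $\tau$ as in Section 3.4.

Apply Lemma 3(a) with $(r,u,v)=(a',\,a'+K,\,a'+2K)$. If $a>2K$, also apply Lemma 3(b) with $(r,u,v)=(a,\,a-2K,\,a-K)$. By Lemma 5, outside a set of rankings of $\nu_x$-probability at most $n^{-19}$, both of the following hold:

- no bin of rank $\ge a'+2K$ finishes in a place $\le a'$;
- no bin of rank $\le a-2K$ finishes in a place $\ge a$.

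Suppose both hold, $E_{ij}$ occurs, and $r(i)<r(j)$. Then $j$ finishes ahead of $i$, and one of the two is in the window. So $j$ finishes in a place $\le a'$ and $i$ in a place $\ge a$. It follows that $r(i),r(j)\in I$. In particular, at most $2k|I|$ ordered pairs satisfy $E_{ij}$.

Lemma 4 now gives
$$\sum_{j:\,r(j)\in I}\|\nu_{x+e_j}-\nu_x\|\le\frac{CkL}n,\qquad\sum_{j:\,r(j)\notin I}\|\nu_{x+e_j}-\nu_x\|\le Cn^{-17}.$$
All the coefficients in (6) are bounded. For $r(j)\in I$, (1) and (2) give the better bound
$$\big|\bar p_j(s)-p_aq^{r(j)-a}\big|\le C\Big(\frac{\tau(s)}{n^2}+\frac{L^2}{n^3}\Big).$$
Hence, on $\mathcal A_s$,
$$\|\Gamma_s\|\le C\Big(\frac{kL\,\tau(s)}{n^3}+\frac{kL^3}{n^4}+n^{-17}\Big).$$

**Summing over time.** Off $\mathcal A_s$ we use $\|\Gamma_s\|\le1$ and (3). By Lemma 6, together with $L\le2kK$ and $K^2\le Cn^3\log n/M$,
$$
\begin{aligned}
\sum_{s=M}^{2M-1}\mathbb E\|\Gamma_s\|
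&\le C\,\frac{kL^2M}{n^3}\Big(\frac nM\Big)^{1/4}+C\,\frac{kL^3M}{n^4}+n^{-10}\\
&\le Ck^3\Big(\frac nM\Big)^{1/4}\log n+Ck^4\Big(\frac nM\Big)^{1/2}\log^{3/2}n+n^{-10}.
\end{aligned}
$$
Sum this over the values $M=m,2m,4m,\dots$ below $m^*$. The total is at most $C(\delta+\delta^2)\le C\delta$, and (5) completes the proof. ∎

### 3.6 Proof of Theorem 3

Take $a=k=1$ and $\varepsilon=1/2$, so that $q=1-(d-1)/n$.

*Proof of (i).* For integer $y$, define
$$H_s(y)=\sum_j(b_j(s)-y)_+,\qquad N_s(y)=\#\{j:b_j(s)\ge y\},\qquad Z_s(y)=q^{H_s(y)}.$$
Then $N_s(y)=H_s(y-1)-H_s(y)$. Given the loads, $Z_s$ is the distribution function of $\max_j(b_j(s)-G_j)$. It is also a discrete Cole–Hopf transform; compare the use of the Burgers equation by Le Doussal (2022).

Put $\beta=\sqrt{dm/n}$ and $y(z)=\lceil dm/n+z\beta\rceil$. Since $m=o(n^3)$, we have $p_1m=dm/n+o(\beta)$. We first prove that
$$Z_m(y(z))\to\Phi(z)\quad\text{in probability.}\tag{7}$$

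With $N=N_s(y)$, the next ball increases $H_s(y)$ by 1 with probability $p_1+\dots+p_N$, and otherwise leaves it unchanged. By (2),
$$(1-q)(p_1+\dots+p_N)=p_1(1-q^N)+O(N^3/n^4).$$
Since $Z_s(y-1)=q^NZ_s(y)$, this gives
$$\mathbb E(Z_{s+1}(y)\mid\mathcal F_s)=(1-p_1)Z_s(y)+p_1Z_s(y-1)+O\big(N^3Z_s(y)/n^4\big).\tag{8}$$
Since $1-q^N\ge cN/n$, we also have
$$\operatorname{Var}(Z_{s+1}(y)\mid\mathcal F_s)\le\frac{CNZ_s(y)}{n^3}\le\frac C{n^2}\big(Z_s(y)-Z_s(y-1)\big).\tag{9}$$

Let $m_0=\lceil m/\log^2n\rceil\ge n\log^4n$. Take $m_0\le s\le m$ and $K=K(s)$, and assume $\mathcal A_s$. If $y\le b_{(2K)}(s)$, then $H_s(y)\ge K(b_{(K)}(s)-b_{(2K)}(s))$, so $Z_s(y)\le n^{-20}$ by Lemma 5. Otherwise $N<2K$. In either case the error in (8) is $O(K(s)^3/n^4)$.

Let $B_t$ be binomial with parameters $t$ and $p_1$, and define
$$W_s=\sum_u\Pr(B_{m-s}=u)\,Z_s(y(z)-u),$$
so that $W_m=Z_m(y(z))$. By (8) and (3), the expected total absolute drift of $W_s$ between $m_0$ and $m$ is at most
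$$C\sum_{s=m_0}^{m}\Big(\frac{K(s)^3}{n^4}+s^{-20}\Big)\le C\Big(\frac n{m_0}\Big)^{1/2}\log^{3/2}n=o(1).$$

The increments $Z_s(y)-Z_s(y-1)$ sum to 1 over $y$, and $\max_u\Pr(B_{m-s-1}=u)\le C\sqrt{n/(m-s)}$. By (9) and Jensen's inequality, the martingale part of $W_m-W_{m_0}$ therefore has variance at most
$$\sum_{s<m}\frac C{n^2}\sqrt{\frac n{m-s}}\le C\sqrt{m/n^3}=o(1).$$
Thus $W_m-W_{m_0}\to0$ in probability.

On $\mathcal A_{m_0}$, the function $Z_{m_0}$ equals 1 for $y\ge b_{(1)}(m_0)$ and is at most $n^{-20}$ for $y\le b_{(2K(m_0))}(m_0)$. Both of these loads are
$$p_1m_0+O\big(\sqrt{m_0\log n/n}\big)=p_1m_0+o(\beta).$$
The central limit theorem for $B_{m-m_0}$ now gives $W_{m_0}\to\Phi(z)$ in probability. This proves (7).

By (7), $(1-q)H_m(y(z))\to-\log\Phi(z)$ in probability for every $z$. The function $H_m$ is convex, so its slope at $y(z)$ lies between its difference quotients over $[y(z-h),y(z)]$ and $[y(z),y(z+h)]$. Letting $n\to\infty$ and then $h\to0$ gives
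$$(1-q)\,\beta\,N_m(y(z))\to\varphi(z)/\Phi(z)\quad\text{in probability.}\tag{10}$$

By Corollary 1, we may replace the winner by $j^*=\arg\max_j(X_j(m)-G_j)$. Condition on the loads, and let $Y=\max_j(b_j(m)-G_j)$; this maximum is attained at $j^*$. For $y\le b_j(m)$,
$$(1-q)Z_m(y-1)\le\Pr(j^*=j,\ Y=y)\le(1-q)Z_m(y).$$
To see this, note that bin $j$ must have $b_j(m)-G_j=y$. It is then sufficient that all other values are below $y$, and necessary that they are at most $y$.

Fix $z'<z$, and split the event $\{b_{j^*}(m)\ge y(z)\}$ according to the value of $Y$.

- The case $Y\ge y(z)$ implies the event, and contributes $1-\Phi(z)+o(1)$.
- By (7), (10) and the monotonicity of $Z_m$, the case $y(z')<Y<y(z)$ contributes $\frac{\varphi(z)}{\Phi(z)}\int_{z'}^z\Phi+o(1)$.
- The case $Y\le y(z')$ contributes at most $\Phi(z')+o(1)$.

Here each $o(1)$ tends to zero in probability. Take expectations, let $z'\to-\infty$, and use $\int_{-\infty}^z\Phi=z\Phi(z)+\varphi(z)$. The limit is $\Psi(z)$, which proves the first claim.

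The function $\varphi/\Phi$ is strictly decreasing. So by (10), for each $h>0$, with high probability
$$N_m(y(z+h))\le\Lambda\le N_m(y(z-h)).$$
Since $\Psi$ is continuous, the $\Lambda$ fullest bins include the winner with probability $\Psi(z)+o(1)$.

Finally, if $X_j(m)>X_i(m)$, exchanging $G_i$ and $G_j$ shows that $\Pr(j^*=j)\ge\Pr(j^*=i)$ given the loads. So the $\Lambda$ fullest bins are the best list for $j^*$. By Corollary 1, they are within $o(1)$ of the best list for the winner. ∎

*Proof of (ii).* Let $m=o(n^3)$. A guess made at time $m$ is also available later, so we may assume $m\ge n\log^6n$. For every fixed $z$ we have $\Lambda\to\infty$ in (i). So a single guess succeeds with probability at most $\Psi(z)+o(1)$. Letting $z\to\infty$ proves the first claim.

For the second claim, let $\theta=(p_1+p_2)/(2p_1)$, and define
$$\rho_r=\theta^{\,b_{(1)}(s)-b_{(r)}(s)},\qquad S_s=\sum_{r\ge2}\rho_r .$$
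A ball that increases the maximum load multiplies $S_s$ by $\theta$. Any other ball sent to rank $r$ adds $(\theta^{-1}-1)\rho_r$. Hence
$$\mathbb E(S_{s+1}-S_s\mid\mathcal F_s)\le(\theta^{-1}-1)\sum_{r\ge2}(p_r-\theta p_1)\rho_r .$$
By (1), $\theta^{-1}-1\ge c/n$, and $\theta p_1-p_r\ge(p_1-p_r)/2\ge c(r-1)/n^2$ for $r\ge2$. Since every $\rho_r\le1$, we also have $S_s^2\le2\sum_{r\geq2}(r-1)\rho_r$. So
$$\mathbb E(S_{s+1}-S_s\mid\mathcal F_s)\le-cS_s^2/n^3 .$$

By Jensen's inequality, $1/\mathbb ES_{s+1}\ge1/\mathbb ES_s+c/n^3$, and therefore $\mathbb ES_m\le Cn^3/m$. A tie for first place forces $S_s\ge1$. Since $S_s$ is a nonnegative supermartingale, the probability of such a tie at any time $s\ge m$ is at most $Cn^3/m$. ∎

## 4 Conclusions and Future Work

The power law of Redlich (2026) gives the share of the balls that each place receives. The results here describe how the places are assigned. The description is exact for a Poisson number of options with priority tie-breaking. For fixed $d$ it is asymptotic, and holds for short blocks of places away from the bottom.

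Two limitations of Theorem 2 suggest further work. It excludes the last $\varepsilon n$ places, and near the very bottom $p_r$ is far from geometric. It also treats one window at a time. Describing the whole ranking for fixed $d$ would seem to require a network in which $q$ varies with the place.

The exponent $1/4$ in Theorem 2 comes from the treatment of ties in Lemma 6, and we expect that it can be improved to $1/2$. It would also be interesting to find the limiting probability that the current leader wins when $m/n^3$ tends to a positive constant.
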